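# The Exact Sample Size for Cross-Predictability Clustering with Random Orthogonal Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hong, Gu and Whitehouse cluster time series by fitting a block diagonal vector autoregression with a regularized Dantzig selector. We determine how far their sample size can be reduced on instances that maximize the inradii in their recovery condition. The $d$ series have identity covariance and form a fixed number of clusters of size $m$. Each block is a known, fixed multiple $\alpha\in(0,1)$ of a Haar orthogonal matrix.

In this model, exact recovery has a sharp threshold at
$$T^*=2\sqrt{(\alpha^{-4}-1)\,m\log d}$$
observations. Every estimator fails below it, and a polynomial-time algorithm succeeds above it. For $\sqrt m\ll T\le(1-\varepsilon)T^*$, we find the exact exponent of the optimal misclassification rate. The regularized Dantzig selector, with $T\gg\log d$ and the upper limit on its tuning parameter that its authors impose, has its own sharp threshold at $m/\alpha^2$.

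## 1 Introduction

Hong, Gu and Whitehouse [1] group time series according to whether the past of one helps to predict another. Their Theorem 4.3 gives a condition for every estimated row of the transition matrix to be nonzero and supported in the correct cluster. The sample size enters only through a quantity $\rho\asymp\sqrt{\log d/T}$. The condition weakens as two inradii grow and as the covariance between clusters shrinks.

How many observations are needed when these geometric quantities are as favorable as possible? This happens when the covariance is the identity and each block is a multiple of an orthogonal matrix (Remark 4.5). We draw these orthogonal matrices uniformly at random and obtain the following comparison.

| Requirement | Number of observations |
|---|---|
| The condition of [1] holds, at unit variance | at least of order $m^3$ |
| The estimator of [1] has its recovery property, with $\lambda<1/\rho$ | $(1+o(1))\,m/\alpha^2$ |
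| Some estimator recovers the whole partition | $(2+o(1))\sqrt{(\alpha^{-4}-1)\,m\log d}$ |

Thus the sample size of the estimator can be reduced almost quadratically, and no further.

The main difficulty is the constant in the lower bound. The series in a cluster are dependent, and their likelihood is an integral over the orthogonal group. We show that exchanging two labels changes the log-likelihood as it would in an explicit pairwise model, up to a bounded error. The pairwise weights also yield the optimal algorithm.

## 2 Related Work

**Clustering from a trajectory.** The closest work is [1]. Guðmundsson and Brownlees [2] and Martin et al. [3] study autoregressions driven by a stochastic block model, and Chevallier and Ost [4] study interacting binary chains. Their guarantees need $T$ at least of order $d$. The exact recovery guarantees in [3, 4] need $T$ of order $d^2$, up to logarithms. In those models the mean of the couplings carries the labels, whereas our couplings have mean zero. None of these papers identifies a sharp constant.

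**Sublinear samples.** Dicker [5] and Kong and Valiant [6] show that quadratic functionals of an isotropic regression can be estimated from about $\sqrt d$ samples. Our rate has the same origin.

**Techniques.** Label exchanges and exponential error rates come from the block model literature [7, 8]. Our iteration on a Gram matrix with deleted diagonal follows Ndaoud [9], and the initialization follows Lei and Rinaldo [10]. Treating a group integral in an external field by Schwinger–Dyson equations goes back to Brézin and Gross [11].

## 3 Methodology

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $O(\cdot)$ and $o(\cdot)$ for matrices refer to the spectral norm. "With high probability" (w.h.p.) means with probability tending to one as $m\to\infty$. Constants may depend on $k$ and $\alpha$.

### 3.1 Model

Fix $k\ge2$ and $\alpha\in(0,1)$, both known, and let $d=km$. The labeling $z:[d]\to[k]$ is uniform among those whose clusters $\mathcal C_l=z^{-1}(l)$ all have size $m$. The matrix $A$ is block diagonal, with block $\alpha O_l$ on $\mathcal C_l$. The $O_l$ are independent Haar orthogonal matrices. We observe $X_1,\dots,X_T\in\mathbb R^d$, where
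$$X_1\sim N(0,I),\qquad X_{t+1}=AX_t+\sqrt{1-\alpha^2}\,Z_t,$$
and the $Z_t$ are independent standard normal vectors. Given $A$, the process is stationary with covariance $I$. Set
$$n=T-1,\qquad \theta=\alpha^2,\qquad s=\frac{\alpha^4}{1-\alpha^4}\cdot\frac{T(T-1)}m .$$

### 3.2 Affinity Matrix

Let $x_i\in\mathbb R^T$ be series $i$, and let $u_i$ and $v_i$ be its first and last $n$ entries. Let $\mathbb S$ be the space of symmetric $T\times T$ matrices with the Frobenius inner product. For $W\in\mathbb S$, let $W_-$ omit the last row and column, and let $W_+$ omit the first. Define a self-adjoint operator $\mathcal K$ on $\mathbb S$ by
$$\langle W,\mathcal KW'\rangle=\frac{\theta}{1-\theta^2}\Big[\langle W_+,W'_-\rangle+\langle W_-,W'_+\rangle-\theta\langle W_+,W'_+\rangle-\theta\langle W_-,W'_-\rangle\Big].\tag{3.1}$$
It is bounded, uniformly in $T$, for both the spectral and the Frobenius norm. With $\phi_i=x_ix_i^\top-I$, put
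$$H_{ij}=\frac1{2m}\langle\phi_i,\mathcal K\phi_j\rangle\quad(i\ne j),\qquad H_{ii}=0 .$$
Up to scaling and centering terms, $H_{ij}$ equals
$$\langle v_i,u_j\rangle^2+\langle u_i,v_j\rangle^2-\alpha^2\langle u_i,u_j\rangle^2-\alpha^2\langle v_i,v_j\rangle^2 .$$
Lagged covariances count in favor of a common cluster, and contemporaneous ones count against it.

### 3.3 Algorithm

1. Cluster the rows of the best rank-$k$ approximation of $H/s$ with a constant-factor approximation to $k$-means. Call the result $\hat z$.
2. Repeat $\lceil\log_2d\rceil+1$ times, simultaneously for all $i$:
$$\hat z_i\leftarrow\arg\max_l\sum_{j:\hat z_j=l}H_{ij}.$$

## 4 Main Results

**Definition 4.1.** The loss $\ell(\hat z)$ is the number of indices at which $\hat z$ and $z$ differ, minimized over permutations of the labels. *Exact recovery* means $\ell(\hat z)=0$.

**Theorem 4.2.** *In the model of §3.1, suppose that $s\to\infty$ and $s=O(\log d)$. Fix $\varepsilon>0$.*

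*(a) The algorithm of §3.3 satisfies $\ell(\hat z)\le d\,e^{-(1-\varepsilon)s/4}$ w.h.p.*

*(b) If $(1+\varepsilon)s\le4\log d$, every estimator satisfies $\ell(\hat z)>d\,e^{-(1+\varepsilon)s/4}$ w.h.p.*

**Corollary 4.3.** *In the same model, fix $\varepsilon\in(0,1)$. If $T\ge(1+\varepsilon)T^*$, a polynomial-time algorithm achieves exact recovery w.h.p. If $T\le(1-\varepsilon)T^*$, every estimator fails at exact recovery w.h.p. Moreover, $\ell(\hat z)=o_P(d)$ is achievable if and only if $T/\sqrt m\to\infty$.*

We next consider the estimator of [1]:
$$\hat\beta_i\in\arg\min_\beta\ \lambda\|\hat\Sigma\beta-\hat\gamma_i\|_\infty+\|\beta\|_1,\tag{4.1}$$
where $\hat\Sigma_{jj'}=\langle u_j,u_{j'}\rangle/n$ and $(\hat\gamma_i)_j=\langle u_j,v_i\rangle/n$. Its *cluster recovery property* (CRP) requires that, for every $i$, every minimizer is nonzero and supported in the cluster of $i$. In our model, the upper limit on $\lambda$ in [1, (A.21)] is $1/\rho$, where
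$$\rho=\frac{16}{1-\alpha}\sqrt{\frac{6\log d+4}T}.$$

**Theorem 4.4.** *In the model of §3.1, suppose that $T/\log d\to\infty$. Fix $\varepsilon\in(0,1)$.*

*(a) If $T\le(1-\varepsilon)m/\alpha^2$, then w.h.p. some series violates the CRP for all $0<\lambda<1/\rho$ simultaneously.*

*(b) If $T\ge(1+\varepsilon)m/\alpha^2$, then w.h.p. the CRP holds with $\lambda=3/2$.*

**Remark 4.5.** For an invertible $m\times m$ matrix $M$, the symmetrized convex hull of its columns has inradius
$$\Big(\max_{w\in\{\pm1\}^m}\|M^{-\top}w\|\Big)^{-1}\le\|M^{-1}\|_F^{-1}\le\|M\|/\sqrt m .$$
Equality holds throughout exactly for multiples of orthogonal matrices. Among models with $\|\Sigma\|\le1$ and $\|A\|\le\alpha$, ours therefore maximizes both inradii of [1], and it has no covariance between clusters.

Here $r_0r_1=\alpha/m$, and w.h.p. all entries of $A$ are $O(\sqrt{\log m/m})$. Condition (A.22) of [1] then requires $T\gtrsim m^3$. That condition is not scale invariant, so this figure refers to unit variance. Our proofs do not use the theorem of [1].

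**Remark 4.6.** Since the lower bounds hold on average over $A$, they hold in the worst case over any class containing these instances. Also, $\rho$ increases with $\alpha$ while $T^*$ decreases, so persistence helps in this model.

## 5 Conclusion

For random orthogonal blocks, we have determined the optimal error exponent, the exact recovery threshold, and the threshold of the regularized Dantzig selector. We do not treat growing $k$, the optimal error at bounded $s$, or the program (4.1) with $\lambda\ge1/\rho$.

## A Proof of Theorem 4.2

The argument has three steps.

(1) We express the posterior through $H$ and describe the Gram matrix of each cluster. This is §A.1.

(2) We represent the series by independent Gaussian vectors. This gives the tail of each classification margin and a spectral estimate for $H$. This is §A.2.

(3) We show that the errors of the algorithm are controlled by the small margins, and that negative margins force errors on any estimator. This is §A.3 and §A.4. The corollary follows in §A.5.

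In §A.1–§A.4 and Section B we have $T=m^{1/2+o(1)}$ and $T^2\asymp ms$. Put $\eta=C_0\sqrt{T/m}=m^{-1/4+o(1)}$, with $C_0$ a large constant. Let $X^l\in\mathbb R^{m\times T}$ have rows $x_i$, $i\in\mathcal C_l$, and let
$$W^l=\frac1m(X^l)^\top X^l-I=\frac1m\sum_{i\in\mathcal C_l}\phi_i .$$

### A.1 Expansion of the Likelihood

Let $p$ be the density of $X^l$ with $O_l$ integrated out. We write $\varphi$ for the standard Gaussian density in any dimension.

**Lemma A.1.** *For $X\in\mathbb R^{m\times T}$ and $W=X^\top X/m-I$, define $r$ by*
$$\log\frac{p(X)}{\varphi(X)}=\frac m4\langle W,\mathcal KW\rangle+r(X).$$
*If $\|W\|\le3\eta$, then $\nabla r(X)=XR$ for a matrix $R$ with $\|R\|\le C\eta^2$.*

The proof is in Section B. By the definition of $r$, the posterior $\pi$ on balanced labelings satisfies
$$\log\pi(z)=\sum_{i<j:\,z_i=z_j}H_{ij}+\sum_lr(X^l)+\text{a term free of }z.\tag{A.1}$$

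The space $\mathbb S$ is the orthogonal sum, over $0\le u<T$, of the subspaces supported on the diagonals $|a-b|=u$. The operator $\mathcal K$ preserves each of them. By (3.1), on each one $I-\mathcal K$ is the tridiagonal inverse of the matrix $(\theta^{|a-a'|})_{a,a'\le T-u}$.

Let $\mathcal R=(I-\mathcal K)^{-1}$, and write $\operatorname{Tr}$ for the trace of an operator on $\mathbb S$. Summing over diagonals and using $\mathcal{KR}=\mathcal R-I$ gives
$$\operatorname{Tr}\mathcal K=-ms,\qquad\operatorname{Tr}(\mathcal{KR})=0,\qquad\operatorname{Tr}(\mathcal K^2\mathcal R)=ms.\tag{A.2}$$

**Lemma A.2.** *W.h.p. $\|W^l\|\le\eta$ for all $l$. Moreover, for all $l,l'$,*
$$\operatorname{tr}(\mathcal KW^l)=o_P(1),\qquad\langle W^l,\mathcal KW^{l'}\rangle=o_P(1),\qquad\langle\mathcal KW^l,\mathcal KW^{l'}\rangle=2s\,1_{l=l'}+o_P(1).$$

*Proof.* By Lemma D.3(i) and Markov's inequality, w.h.p. $\sum_{u\ge1}\alpha^u|\operatorname{tr}O_l^u|\le\log m$ for all $l$. Condition on such matrices $O_l$.

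The $X^l$ are then independent and Gaussian, with lag-$u$ covariance $\alpha^{|u|}O_l^u$. Their covariance operators have norm at most $(1+\alpha)/(1-\alpha)$, and $\|\mathbb EW^l\|\le2\log m/m$. Bernstein's inequality for $\|X^lw\|^2$, over a $1/4$-net of unit vectors $w$, gives for $t\ge0$
$$\mathbb P\Big(\|W^l\|>C\sqrt{(T+t)/m}+C(T+t)/m\Big)\le2e^{-t}.\tag{A.3}$$
This proves the first claim.

For $u\ge0$, Wick's formula gives
$$m\operatorname{Cov}\big(W^l_{a,a+u},W^l_{a+h,a+h+u}\big)=\theta^{|h|}+\theta^{\max(|h|,u)}\operatorname{tr}(O_l^{2u})/m .$$
In orthonormal coordinates on diagonal $u$, the covariance of $\sqrt m\,W^l$ thus differs from $2\mathcal R$ by $O(\theta^u\sqrt{T(u+1)})$ in Frobenius norm. For $\mathcal L\in\{\mathcal K,\mathcal K^2\}$, the restriction of $\mathcal L$ to a diagonal has Frobenius norm $O(\sqrt T)$. Summing over $u$,
$$\mathbb E\langle W^l,\mathcal LW^{l'}\rangle=\frac2m\operatorname{Tr}(\mathcal{LR})\,1_{l=l'}+O(T/m).$$
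The gradient of this statistic has norm at most $Cm^{-1}\max_l\|X^l\|\max_l\|W^l\|_F$. By (A.3) and Lemma D.4(i), its variance is $O(T^2/m^2)$. Now apply (A.2).

Finally, $\mathcal KI$ is a bounded diagonal matrix. So $\operatorname{tr}(\mathcal KW^l)=\langle\mathcal KI,W^l\rangle$ has mean zero, and its variance is $O(T/m)$ by Lemma D.4(i). □

### A.2 Construction of Independent Gaussian Rows

Let $\mathcal G$ be the σ-field generated by $z,W^1,\dots,W^k$. Haar measure is invariant under conjugation, so the law of $X^l$ is invariant under left multiplication by orthogonal matrices. By polar decomposition, we may therefore write
$$x_i=B_l\xi_i\quad(i\in\mathcal C_l),\qquad B_l=(I+W^l)^{1/2}(I+\tilde W^l)^{-1/2}.$$
Here the $\xi_i$ are independent $N(0,I_T)$ vectors, independent of $\mathcal G$. We have put $\tilde\phi_i=\xi_i\xi_i^\top-I$ and $\tilde W^l=m^{-1}\sum_{i\in\mathcal C_l}\tilde\phi_i$.

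W.h.p. $\|\tilde W^l\|\le\eta$, $\|B_l-I\|\le C\eta$, and $\|x_i\|^2\le3T$ for all $i,l$. Gaussian concentration for the $\xi_i$ also shows that w.h.p. $\|u_i\|^2/T$, $\|v_i\|^2/T$ and $\langle u_i,v_i\rangle/T$ are within $m^{-1/4+o(1)}$ of $1$, $1$ and $0$, for all $i$. Substituting in (3.1), we obtain, uniformly in $i$,
$$\langle\phi_i,\mathcal K\phi_i\rangle=-2ms+o_P(m),\qquad\langle\tilde\phi_i,\mathcal K\tilde\phi_i\rangle=-2ms+o_P(m).\tag{A.4}$$

For $l\ne z_i$, define the *margin*
$$\Delta_{il}=\sum_{j\in\mathcal C_{z_i}}H_{ij}-\sum_{j\in\mathcal C_l}H_{ij}.$$

**Lemma A.3.** *There are variables $Y_{il}$, independent across $i$ given $\mathcal G$, such that $\max_{i,l}|\Delta_{il}-s-Y_{il}|=o_P(1)$. On an event in $\mathcal G$ of probability $1-o(1)$, for each fixed $c>0$ and uniformly in $i,l$,*
$$\mathbb P(Y_{il}\le-cs\mid\mathcal G)=e^{-(c^2/4+o(1))s}.\tag{A.5}$$

*Proof.* Write $W=W^{z_i}$, and set
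$$M=\tfrac12\mathcal K(W-W^l),\qquad M'=(I+W)^{1/2}M(I+W)^{1/2}.$$
By (A.4), $\Delta_{il}=x_i^\top Mx_i-\operatorname{tr}M+s+o_P(1)$ uniformly. By Lemma A.2, both $\operatorname{tr}M$ and $\operatorname{tr}M'=\operatorname{tr}M+\langle M,W\rangle$ are $o_P(1)$. The same lemma gives $\|M'\|_F^2=s+o_P(1)$ and, w.h.p., $\|M'\|\le C\eta$.

Let $y_i=(I+\tilde W^{z_i})^{-1/2}\xi_i$. Then
$$x_i^\top Mx_i-\xi_i^\top M'\xi_i=(y_i-\xi_i)^\top M'(y_i+\xi_i).$$
The pair $(y_i-\xi_i,y_i+\xi_i)$ has a rotation invariant law and is independent of $\mathcal G$. W.h.p. the product of its two norms is at most $C\eta T$ for all $i$. By Lemma D.1, the difference above is w.h.p. $O(\eta\sqrt s\log d)=o(1)$ for all $i,l$. We can therefore take $Y_{il}=\xi_i^\top M'\xi_i-\operatorname{tr}M'$.

If $\lambda_a$ are the eigenvalues of $M'$, then for each fixed real $t$,
$$\log\mathbb E[e^{-tY_{il}}\mid\mathcal G]=\sum_a\big[t\lambda_a-\tfrac12\log(1+2t\lambda_a)\big]=(t^2+o(1))s .$$
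The Gärtner–Ellis theorem at speed $s$ gives (A.5). □

Let $\Pi_{ij}=1_{z_i=z_j}/m$. This is the orthogonal projection onto the span of the cluster indicators.

**Lemma A.4.** $\|H-s\Pi\|=o_P(s)$.

*Proof.* Let $\Phi$ and $\tilde\Phi$ have rows $\phi_i$ and $\tilde\phi_i$, in orthonormal coordinates on $\mathbb S$. For $\mathcal L\in\{I,I-\mathcal K\}$, the vectors $\mathcal L^{1/2}\tilde\phi_i$ are independent and centered. They are uniformly subexponential by the Hanson–Wright inequality, and w.h.p. their norms are $O(T)$. Since $\dim\mathbb S\asymp T^2\gg d$, Lemma D.2 applies to both families. Together with (A.4), it gives
$$\|\tilde\Phi\|=O_P(T),\qquad\tilde\Phi\mathcal K\tilde\Phi^\top=-2msI+o_P(T^2).$$

For $i\in\mathcal C_l$ we have $\phi_i-W^l=B_l(\tilde\phi_i-\tilde W^l)B_l^\top$. Hence $\|(I-\Pi)(\Phi-\tilde\Phi)\|=O_P(\eta T)$, and
$$(I-\Pi)\Phi\mathcal K\Phi^\top(I-\Pi)=-2ms(I-\Pi)+o_P(T^2).$$

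The rows of $\Pi\Phi$ are the $W^{z_i}$, so $\|\Pi\Phi\|=O_P(T)$. By Lemma A.2, $\|\Pi\Phi\mathcal K\Phi^\top\Pi\|=o_P(d)$.

In the cross term $(I-\Pi)\Phi\mathcal K\Phi^\top\Pi$, replacing the first $\Phi$ by $\tilde\Phi$ costs $O_P(\eta T^2)$. The entries of $\tilde\Phi\mathcal K\Phi^\top\Pi$ are $\langle\tilde\phi_i,\mathcal KW^{z_j}\rangle$. Given $\mathcal G$, they have second moment $2\|\mathcal KW^{z_j}\|_F^2=O_P(s)$. This matrix therefore has Frobenius norm $O_P(d\sqrt s)=o_P(T^2)$.

Altogether, $\Phi\mathcal K\Phi^\top/(2m)=-s(I-\Pi)+o_P(s)$. Deleting the diagonal and using (A.4) finishes the proof. □

### A.3 Upper Bound of the Error

By Lemma A.4, the best rank-$k$ approximation of $H/s$ is within $o_P(1)$ of $\Pi$ in Frobenius norm. So is the matrix of fitted $k$-means centers. Distinct rows of $\Pi$ are at distance $\sqrt{2/m}$, and all but $o_P(d)$ fitted rows lie within a third of that distance of their targets. As there are only $k$ centers, those rows are labeled correctly up to a permutation, which we now fix.

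Fix a small $\delta>0$. Let $N$ count the indices having some margin at most $\delta s$. Lemma A.3 with $c=1-2\delta$ and Markov's inequality give, w.h.p.,
$$2N\le d\,e^{-(1-5\delta)s/4}=o(d).$$

Suppose that the current labeling has $e\le\delta m/4$ errors. Let $w_l$ be the estimated indicator of cluster $l$ minus the true one. The scores for label $l$ differ from their values at the truth by
$$s\Pi w_l+(H-s\Pi)w_l .$$
Each entry of the first term is at most $se/m\le\delta s/4$ in absolute value. So an index whose margins all exceed $\delta s$ can be misclassified only if $|((H-s\Pi)w_l)_i|>\delta s/4$ for some $l$. Since $\|w_l\|^2\le e$, the number of such indices is at most
$$\frac{16k\|H-s\Pi\|^2}{\delta^2s^2}\,e\le\frac e2 .$$
The last inequality holds w.h.p., simultaneously for all current labelings.

Each iteration thus replaces $e$ by at most $N+e/2$, which preserves $e\le\delta m/4$. The final error is an integer at most $2N+1/2$, hence at most $2N$. Taking $\delta\le\varepsilon/5$ proves part (a).

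### A.4 Lower Bound of the Error

For $i\in\mathcal C_1$ and $j\in\mathcal C_2$, let $z^{ij}$ be $z$ with these two labels exchanged.

**Lemma A.5.** *W.h.p., for all such $i,j$,*
$$\Big|\log\frac{\pi(z^{ij})}{\pi(z)}+\Delta_{i2}+\Delta_{j1}+2H_{ij}\Big|\le4 .$$

*Proof.* The exchange changes the first sum in (A.1) by $-\Delta_{i2}-\Delta_{j1}-2H_{ij}$. By symmetry, it suffices to show that replacing $x_i$ by $x_j$ changes $r(X^1)$ by at most $2$.

Condition on $z$ and on all series other than $i,j$. Suppose that $\|m^{-1}\sum_{a\in\mathcal C_l\setminus\{i,j\}}x_ax_a^\top-I\|\le2\eta$ for $l=1,2$. Lemma A.1 then applies whenever the missing row lies in the ball $\mathcal B=\{x:\|x\|^2\le3T\}$.

Let $f(x)$ be the value of $r$ when $x$ fills the missing row of cluster 1. On $\mathcal B$, it is Lipschitz with constant $C\eta^2\sqrt T=m^{-1/4+o(1)}$. Apply Gaussian concentration to a Lipschitz extension of $f$. For some number $f_0$, the set
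$$\mathcal N=\{x\in\mathcal B:|f(x)-f_0|>1\}$$
has standard Gaussian measure at most $\exp(-m^{1/2-o(1)})$.

The gradient of $\log(p/\varphi)$ is $X(\mathcal KW+R)$. So, as a function of the missing row of either cluster, $\log(p/\varphi)$ oscillates by at most $C\eta T=m^{1/4+o(1)}$ on $\mathcal B$. Since $\mathcal B$ has Gaussian measure at least $1/2$, the conditional densities of $x_i$ and of $x_j$ are at most $2e^{C\eta T}\varphi$ on $\mathcal B$. Each of them therefore lies in $\mathcal N$ with probability at most $\exp(-m^{1/2-o(1)})$.

Take a union bound over $i,j$. W.h.p. all rows lie in $\mathcal B$ and $\|W^l\|\le\eta$, in which case the supposition holds for every pair. Then $|f(x_i)-f(x_j)|\le2$. □

Let $b=\lfloor e^{(1+\varepsilon)s/4}/2\rfloor\le d$. Let $D$ be a uniform subset of $[d]$ of size $b$, independent of everything else. Choose $c>1$ with $c^2<1+\varepsilon$. Call $i\in\mathcal C_1$ *misleading* if $Y_{i2}\le-cs$, and call $j\in\mathcal C_2$ misleading if $Y_{j1}\le-cs$.

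W.h.p. $D$ has at least $b/(2k)$ elements in each cluster. Given $\mathcal G$ and $D$, the numbers of misleading indices in $D\cap\mathcal C_1$ and $D\cap\mathcal C_2$ are binomial. By (A.5), both tend to infinity in probability.

Lemma A.4 gives $H_{ij}=o_P(s)$ uniformly over pairs in different clusters. By Lemmas A.3 and A.5, w.h.p. every misleading pair satisfies
$$\log\frac{\pi(z^{ij})}{\pi(z)}\ge2(c-1)s-o(s)>0 .$$

Let $\pi_D$ be the posterior given the data, $D$, and the labels outside $D$. Its support contains a diverging number of labelings at least as probable as the truth. Hence $\pi_D(z)\to0$ in probability. For any estimator and any $\delta>0$,
$$\mathbb P(\hat z=z\text{ on }D)\le\mathbb P(\pi_D(z)>\delta)+\delta,$$
so the left side tends to zero.

On the other hand, if $\hat z$ and $z$ differ in at most $d/(2b)$ places, then $D$ avoids all of them with probability at least $1/2$. Therefore they differ in more than $d/(2b)\ge de^{-(1+\varepsilon)s/4}$ places w.h.p. Applying this to the $k!$ relabelings of $\hat z$ proves part (b). □

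### A.5 Location of the Threshold

We now prove Corollary 4.3. An estimator may discard observations, so achievability is monotone in $T$. At $T\sim\tau T^*$ we have $s\sim4\tau^2\log d$. For $\tau>1$, part (a) with a small enough $\varepsilon$ gives a loss below one. For $\tau<1$, part (b) gives a positive loss.

If $T/\sqrt m\to\infty$, part (a), applied to an initial segment if necessary, gives loss $o_P(d)$. Conversely, suppose that $s$ is bounded along a subsequence while some estimator has loss at most $\delta_md$ w.h.p., where $\delta_m\to0$. Lengthen the sample so that $s\to\infty$ and $s\le\min\{\log d,\log(1/\delta_m)\}$. The same estimator then contradicts part (b) with $\varepsilon=1$. □

## B Proof of Lemma A.1

Let $U$ and $V$ be the first and last $n$ columns of $X$, and let $\sigma^2=1-\alpha^2$. Multiplying the transition densities gives
$$\log\frac p\varphi=\text{const}-\frac{\alpha^2}{2\sigma^2}\big(\|U\|_F^2+\|V\|_F^2\big)+\log\int e^{\alpha\langle V,OU\rangle/\sigma^2}\,dO .$$
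Let $\bar O$ be the mean of $O$ under the tilted measure in this integral. Treating $U$ and $V$ as separate variables, the gradients are
$$\nabla_V=\frac\alpha{\sigma^2}(\bar OU-\alpha V),\qquad\nabla_U=\frac\alpha{\sigma^2}(\bar O^\top V-\alpha U).\tag{B.1}$$

Take a singular value decomposition $VU^\top/m=\sum_{a\le n}\delta_ap_aq_a^\top$. Since $\|W\|\le3\eta$, we have $\delta_a=1+O(\eta)$. In orthonormal bases extending $(p_a)$ and $(q_a)$, the tilted density is proportional to $\exp(m\sum_a\kappa_aO_{aa})$. Here $\kappa_a=\alpha\delta_a/\sigma^2$ for $a\le n$, and $\kappa_a=0$ otherwise.

By sign symmetries, all entries of $O$ have mean zero except for $\mu_a=\mathbb EO_{aa}$, $a\le n$. Thus $\bar O=\sum_{a\le n}\mu_ap_aq_a^\top$.

By Lemma D.3(ii), the negative log-density of the $n\times n$ corner $Y$ of $O$, on $\{\|Y\|<1\}$, is an affine function plus
$$\frac{m-2n-1}2\sum_{j\ge1}\frac{\operatorname{tr}(Y^\top Y)^j}j .$$
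Each summand is convex, and the first is $\|Y\|_F^2$. By Lemma D.4(ii), every entry of $Y$ has variance $O(1/m)$.

Fix $a\le n$ and $c\ne a$. Integrate $O_{ca}$ by parts along the rotation of rows $a$ and $c$. Invariance of Haar measure gives
$$\mathbb E\big[O_{aa}+mO_{ca}(\kappa_cO_{ac}-\kappa_aO_{ca})\big]=0 .$$
Sum over $c\ne a$ and use $\sum_cO_{ca}^2=1$:
$$\Big(1-\frac1m\Big)\mu_a=\kappa_a(1-\mathbb EO_{aa}^2)-\sum_{c\le n,\,c\ne a}\kappa_c\,\mathbb E[O_{ca}O_{ac}]=\kappa_a(1-\mu_a^2)+O(n/m).$$

The polynomial $\kappa x^2+x-\kappa$ has roots $h(\kappa)\in(0,1)$ and $-1/h(\kappa)$, with $h(\alpha/\sigma^2)=\alpha$. For our $\kappa_a$, the negative root is bounded away from $[-1,1]$. Hence $\mu_a=h(\kappa_a)+O(\eta^2)$. The derivative of $h(\alpha\delta/\sigma^2)$ at $\delta=1$ is $\alpha(1-\alpha^2)/(1+\alpha^2)$, so
$$\mu_a=\alpha\delta_a-\frac{\alpha^3}{1+\alpha^2}(\delta_a^3-\delta_a)+O(\eta^2).$$

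Now $\sum_a\delta_a^3p_aq_a^\top=V(I+W_-)(I+W_+)U^\top/m$. The vectors $p_a$ and $q_a$ span the ranges of $V$ and $U$, whose singular values are $(1+O(\eta))\sqrt m$. Therefore
$$\bar O=\frac1mV\Big[\alpha I-\frac{\alpha^3}{1+\alpha^2}(W_-+W_+)+O(\eta^2)\Big]U^\top .$$
Substituting in (B.1),
$$\nabla_V=\frac\theta{1-\theta^2}V\big[W_--\theta W_++O(\eta^2)\big],\qquad\nabla_U=\frac\theta{1-\theta^2}U\big[W_+-\theta W_-+O(\eta^2)\big].$$
By (3.1), the leading terms are the gradients of $\frac m4\langle W,\mathcal KW\rangle$. Since $U$ and $V$ consist of columns of $X$, the remainders combine to $XR$ with $\|R\|\le C\eta^2$. □

## C Proof of Theorem 4.4

We first reduce the CRP to the position of the largest lagged covariance, and then locate that entry.

### C.1 Support of the Optimal Solution

**Lemma C.1.** *Suppose that all entries of $\hat\Sigma-I$ are at most $\rho$ in absolute value, and that $|(\hat\gamma_i)_j|$ has a unique maximizer $j^*$.*

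*(i) If $\lambda\rho<1$, every nonzero minimizer of (4.1) has $\beta_{j^*}\ne0$.*

*(ii) If $\lambda=3/2$ and $\rho<1/6$, every minimizer has support $\{j^*\}$.*

*Proof.* If $\beta_{j^*}=0$, coordinate $j^*$ of the residual shows that the objective is at least $\lambda\|\hat\gamma_i\|_\infty+(1-\lambda\rho)\|\beta\|_1$. For $\beta\ne0$, this exceeds the value at zero. This proves (i).

At a minimizer there is $\nu\in\lambda\,\partial\|\cdot\|_\infty(\hat\Sigma\beta-\hat\gamma_i)$ with $-\hat\Sigma\nu\in\partial\|\beta\|_1$. In case (ii), each $j$ in the support has $|\nu_j|\ge1-\lambda\rho>3/4$, while $\|\nu\|_1\le3/2$. So the support has at most one element. If $\beta=0$, then $\nu=\pm\lambda e_{j^*}$ and $|(\hat\Sigma\nu)_{j^*}|\ge\lambda(1-\rho)>1$, a contradiction. Now apply (i). □

### C.2 Location of the Largest Entry

Put $g_{ij}=\sqrt n(\hat\gamma_i)_j$ and $\tau=1+\alpha^2n/m$. In each row, the maximizer of $|g_{ij}|$ is almost surely unique.

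For fixed $u\ge1$, conjugation invariance and Lemmas D.1 and D.3(i) give $\max_{l,i,j}|(O_l^u)_{ij}|\to0$ in probability. So there is a sequence $\omega\to0$ for which the event
$$\Omega=\Big\{\sum_{u\ge1}\alpha^u\max_{l,i,j}|(O_l^u)_{ij}|\le\omega\Big\}$$
holds w.h.p. Given $A$ in this event, any two series are jointly Gaussian with covariance $I+O(\omega)$.

Consequently, $g_{ij}-\sqrt nA_{ij}$ is a centered Gaussian quadratic form with variance $1+o(1)$, whose matrix has norm $O(n^{-1/2})$. Its log moment generating function is $(1+o(1))t^2/2$ for $t=O(\sqrt{\log d})$. Within a cluster, $\mathbb Ee^{t\sqrt nA_{ij}}\le e^{t^2\alpha^2n/(2m)}$. For $y\asymp\sqrt{\log d}$, Chernoff's bound gives
$$\mathbb P(|g_{ij}|>y,\ \Omega\mid z)\le\begin{cases}2e^{-(1-o(1))y^2/2},&z_i\ne z_j,\\[2pt]2e^{-(1-o(1))y^2/(2\tau)},&z_i=z_j.\end{cases}\tag{C.1}$$
The same calculation, with variances at most $2+o(1)$, shows that w.h.p. all $\langle u_i,u_j\rangle/n$ and $\langle v_i,v_j\rangle/n$ are within $3\sqrt{\log d/n}\le\rho$ of $1_{i=j}$. Thus Lemma C.1 applies, with $\rho\to0$.

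**Part (a).** Here $\tau\le2-\varepsilon$. Take $y^2=(4-\varepsilon)\log d$. The second bound in (C.1) is $o(1/d)$. So w.h.p. the set $J$ of $i\in\mathcal C_1$ with $\max_{j\in\mathcal C_1}|g_{ij}|\le y$ has size at least $m/2$.

Given $z$, $A$ and $X^1$, the family $(g_{ij})_{i\in J,\,j\in\mathcal C_2}$ is centered Gaussian. On the events above, its covariances are
$$1_{j=j'}\langle v_i,v_{i'}\rangle/n+O(\omega)=1_{(i,j)=(i',j')}+o(1).$$
By the Sudakov–Fernique inequality and Gaussian concentration, its maximum is w.h.p. at least $(1-o(1))\sqrt{2\log(m^2/2)}>y$. Some $i\in J$ therefore has its largest entry outside $\mathcal C_1$. Lemma C.1(i) proves part (a).

**Part (b).** Here $\tau\ge2+\varepsilon-o(1)$ and $n\ge m$. By (C.1), w.h.p. all entries between clusters are at most $\sqrt{(4+\varepsilon)\log d}$ in absolute value.

For $i\in\mathcal C_l$, let $w_i=(g_{ij})_{j\in\mathcal C_l\setminus\{i\}}$. On $\Omega$, we have $\mathbb E[\|w_i\|^2\mid A]=(1+o(1))m\tau$. The gradient of $\|w_i\|$ has norm at most $2\|X^l\|/\sqrt n$, which has a bounded fourth moment. Lemma D.4(i) and a union bound show that, for fixed $\delta>0$, w.h.p. $\|w_i\|\ge(1-\delta)\sqrt{m\tau}$ for all $i$.

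With $O_l$ integrated out, $w_i$ is spherically symmetric, by invariance under the rotations that fix coordinate $i$. A uniform unit vector in $\mathbb R^{m-1}$ has a coordinate exceeding $(1-\delta)\sqrt{2\log m/m}$, except with probability $o(1/m)$. So w.h.p. every row has an entry in its own cluster of size at least $(1-\delta)^2\sqrt{2\tau\log m}$. For small $\delta$, this exceeds $\sqrt{(4+\varepsilon)\log d}$. Lemma C.1(ii) proves part (b). □

## D Auxiliary Results

**Lemma D.1.** *Let $q/\log d\to\infty$, and let $M$ be a fixed $q\times q$ matrix. Suppose that the law of $(a,b)\in\mathbb R^q\times\mathbb R^q$ is invariant under simultaneous orthogonal transformations. Then, with probability $1-O(d^{-3})$,*
$$|a^\top Mb|\le C\,\frac{\|a\|\|b\|}q\big(|\operatorname{tr}M|+\|M\|_F\log d\big).$$

*Proof.* Split $b$ into components parallel and orthogonal to $a$. Realize the resulting uniform orthonormal pair by Gram–Schmidt on independent standard Gaussians $g,g'$. With the stated probability, both normalizing lengths exceed $\sqrt{q/2}$ and the projection coefficient is at most one in absolute value. The Hanson–Wright inequality bounds $|g^\top Mg|$ and $|g^\top Mg'|$ by $|\operatorname{tr}M|+C\|M\|_F\log d$. □

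**Lemma D.2** (consequence of [12, Theorem 3.2]). *Let $y_1,\dots,y_d\in\mathbb R^N$ be independent and centered, with $\sup_{i,\|w\|=1}\|\langle y_i,w\rangle\|_{\psi_1}=O(1)$. Suppose that $\max_i\|y_i\|=O(\sqrt N)$ w.h.p., $d\to\infty$ and $N/d\to\infty$. Then their Gram matrix with its diagonal deleted has norm $o_P(N)$.*

**Lemma D.3.** *Let $O$ be an $m\times m$ Haar orthogonal matrix.*

*(i) ([13]) $\mathbb E(\operatorname{tr}O^u)^2\le u+1$ for $1\le u\le m/4$. Since $|\operatorname{tr}O^u|\le m$, the bound $16u^2$ holds for all $u\ge1$.*

*(ii) ([14]) If $2n<m$, the $n\times n$ corner of $O$ has density proportional to $\det(I-Y^\top Y)^{(m-2n-1)/2}$ on $\{\|Y\|<1\}$.*

**Lemma D.4.** *(i) ([15]) If $G$ is Gaussian with covariance at most $KI$ and $f$ is locally Lipschitz, then $\mathbb E|f(G)-\mathbb Ef(G)|^q\le C K^{q/2}\,\mathbb E\|\nabla f(G)\|^q$ for $q=2,4$.*

*(ii) ([16]) Under a density $e^{-F}$ on a convex set, with $\nabla^2F\succeq cI$, every coordinate has variance at most $1/c$.*
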